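\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}

\title{A necessary and sufficient condition for the convergence of power posterior moments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A power posterior combines a prior with the likelihood raised to a power $\alpha>0$. In possibly misspecified, locally asymptotically normal models, Ray, Avella Medina and Rush showed that its moments approach those of the Bernstein-von Mises limit if a higher posterior moment stays bounded. They conjectured that posterior concentration suffices for the first two moments. We replace their assumption by a necessary and sufficient condition, which concerns the prior mass of distant parameters that the likelihood ratio fails to reject. The result holds for stationary, absolutely regular data with no mixing rate, and it covers i.i.d., Markov and some hidden Markov working models. Under a weak identifiability condition, every moment that the prior possesses converges, and concentration need not be assumed. Without identifiability of this kind the conjecture is false, even in an analytic, well-specified i.i.d.\ model.
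\end{abstract}

\begin{IEEEkeywords}
power posterior, Bernstein-von Mises, posterior moments, misspecification, absolute regularity
\end{IEEEkeywords}

\section{Introduction}
This paper determines when the moments of an $\alpha$-posterior, the distribution proportional to the prior times the $\alpha$th power of the likelihood, are asymptotically Gaussian. Convergence in total variation under misspecification follows from local asymptotic normality (LAN) and $\sqrt n$-concentration of the posterior; see \cite{KV12} for $\alpha=1$ and \cite{MORV22} for general $\alpha$. Ray, Avella Medina and Rush \cite[Theorem 1]{RAR23} obtained convergence of moments by assuming that a higher moment of the rescaled posterior is bounded in expectation. They conjectured that concentration is enough for the first two moments. Their later work \cite{RAR26} allows vanishing and data-driven powers. It assumes that the rescaled posterior moments are bounded in probability, and verifies this when the log-likelihood has quadratic bounds on a fixed ball and drops uniformly by order $n$ outside it. A uniform gap of order $n$ is also used in \cite{CH03,Miller21}. Other sufficient conditions rest on uniformly consistent tests \cite[Chapter 10]{vdV98}, on tests together with exponential moments \cite{KV12}, or on moment bounds for the likelihood ratio field \cite{IH81,Yoshida11}.

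We keep the assumptions of \cite{RAR23} on the maximum likelihood estimator (MLE), the prior and the local expansion, and remove the assumption on posterior moments. For stationary, absolutely regular data and a subadditive log-likelihood ratio, Theorem~\ref{thm:main} gives a necessary and sufficient condition for convergence of the $k$th moment. If the prior has a $k$th moment, the condition is deterministic and does not involve $\alpha$. It holds whenever the likelihood ratio rejects each distant parameter with probability tending uniformly to one, however slowly (Theorem~\ref{thm:sep}). For i.i.d.\ data it can be read from the law of one observation (Theorem~\ref{thm:iid}). Theorem~\ref{thm:counter} uses it to disprove the conjecture of \cite{RAR23}, and Theorem~\ref{thm:mean} applies it to the posterior mean.

The proof starts from the fact that LAN and $\sqrt n$-consistency of the MLE make the maximal log-likelihood ratio bounded in probability. By stationarity, this is true on every block of the sample. Applying it to blocks at all scales turns a fixed chance of rejecting a parameter into a nearly exponential bound, valid on one event that does not depend on the parameter (Lemma~\ref{lem:amp}). Several ingredients are borrowed. Walker and Hjort \cite{WH01} used the maximal likelihood ratio to prove consistency in well-specified models. Improving a test by a vote over blocks is classical \cite[Chapter 10]{vdV98}. Recursions between scales of the kind we use come from renormalization in percolation (see, e.g., \cite{Sznitman10}), and the comparison of separated blocks with independent ones follows \cite{Yu94}.

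\section{Main Results}
\subsection{Notation and preliminaries}
We write $\|\cdot\|$ for the Euclidean norm and $\phi(\cdot|\mu,\Sigma)$ for the normal density. The notation $Y_n=O_P(1)$ means $\lim_{M\to\infty}\limsup_n\PP(\|Y_n\|>M)=0$. Statements about suprema that may not be measurable are made in outer probability. Positive constants $c,C$ may change from line to line.

\textbf{Statistical model:} The sample $X^n=(X_1,\dots,X_n)$ comes from a process with law $\PP$ and values in a standard Borel space. The working likelihood $f_n(X^n|\theta)$ is finite and jointly measurable, with $\theta$ in a Borel set $\Theta\subseteq\RR^p$. It may be misspecified. At the pseudo-true parameter $\theta^*$ it is almost surely positive, and we put
\[
S_n(\theta)=\log\frac{f_n(X^n|\theta)}{f_n(X^n|\theta^*)}\in[-\infty,\infty).
\]
For an interval of integers $I$, let $S_I(\theta)$ be $S_{|I|}(\theta)$ computed from $X_I=(X_i)_{i\in I}$. We index other statistics and events by intervals in the same way.

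\textbf{Power posterior:} The prior density $\pi$ is finite, vanishes off $\Theta$, and may be improper. The $\alpha$-posterior is $\pi_{n,\alpha}(\theta|X^n)\propto f_n(X^n|\theta)^\alpha\pi(\theta)$. With $\Delta_n$ and $V$ as defined below, the rescaled posterior and its Gaussian approximation are the probability densities
\[
\pi^{LAN}_{n,\alpha}(h)=n^{-p/2}\pi_{n,\alpha}(\theta^*+h/\sqrt n\,|X^n),\qquad
\phi_{n,\alpha}(h)=\phi(h|\Delta_n,V^{-1}/\alpha).
\]
For a weight $w\ge0$, let
\[
Z_{n,\alpha}(w)=\int_{\RR^p}w(h)\,\big|\pi^{LAN}_{n,\alpha}(h)-\phi_{n,\alpha}(h)\big|\,dh .
\]
Such integrals are set to $\infty$ when the posterior cannot be normalized. Let $w_k(h)=\|h\|^k$ for real $k>0$, and $w_0=1$.

\subsection{Assumptions}
The first three assumptions are taken from \cite{RAR23}.
\begin{itemize}
\item[\textbf{(A0)}] The point $\theta^*$ is interior to $\Theta$. On an event in $\sigma(X^n)$ of probability tending to one, the likelihood has a unique, measurable maximizer $\hat\theta^{ML}$. The sequence $\Delta_n=\sqrt n(\hat\theta^{ML}-\theta^*)$ is asymptotically normal.
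\item[\textbf{(A1)}] Near $\theta^*$, the density $\pi$ is positive and continuous.
\item[\textbf{(A2)}] For some positive definite $V$, the remainder
$R_n(h)=S_n(\theta^*+h/\sqrt n)-h^TV\Delta_n+\frac12h^TVh$
tends to zero in probability, uniformly on compact sets.
\end{itemize}
Theorem 1 of \cite{RAR23} states that $Z_{n,\alpha}(w_k)\to0$ in probability for integers $1\le k\le k_0$ under the following further assumption.\footnote{The weight in \cite{RAR23} is $\|h^{\otimes k}\|_1=\|h\|_1^k$, which lies between $w_k$ and $p^{k/2}w_k$. We state \textbf{(A3)} with the uniformity in $n$ that the proof there uses.}
\begin{itemize}
\item[\textbf{(A3)}] For some $\zeta>0$, $\ \limsup_n\EE\int\|h\|^{k_0(1+\zeta)}\pi^{LAN}_{n,\alpha}(h)\,dh<\infty$.
\end{itemize}
We do not assume \textbf{(A3)}. We work instead with the following structure. Let $\beta(l)$ be the supremum over $j$ of the total variation distance between the joint law of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+l}$ and the product of their laws.
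\begin{itemize}
\item[\textbf{(S)}] The process $(X_i)$ is stationary and $\beta(l)\to0$. There is a constant $\kappa\ge0$ such that for all $m,n\ge1$, almost surely,
\begin{equation}\label{eq:sub}
S_{m+n}(\theta)\le S_m(\theta)+S_{\{m+1,\dots,m+n\}}(\theta)+\kappa\quad\text{for all }\theta\in\Theta .
\end{equation}
\end{itemize}
The condition $\beta(l)\to0$ is called absolute regularity. It holds for i.i.d.\ data and for every stationary, aperiodic, Harris recurrent Markov chain \cite{Bradley05}. Inequality \eqref{eq:sub} holds with $\kappa=0$ when $f_n(X^n|\theta)=\prod_if(X_i|\theta)$. This includes conditional likelihoods of regression models and of Markov models of any finite order, once covariates or lags are included in $X_i$. It also holds, with $\kappa=2\log(1/\sigma)$, for finite-state hidden Markov working models whose initial and transition probabilities are all at least $\sigma>0$. In that case the initial and predictive probabilities of every hidden state lie in $[\sigma,1]$, so restarting the filter changes the likelihood by a factor in $[\sigma,1/\sigma]$.

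\subsection{Convergence of power posterior moments}
For $t\ge1$, define the nonrandom Borel set
\[
\cC_n(t)=\big\{\theta\in\Theta:\ \PP\big(S_n(\theta)>-t\big)\ge1/t\big\}.
\]
It consists of the parameters that, at sample size $n$, still have a fair chance of fitting nearly as well as $\theta^*$. Consider two conditions.
\begin{itemize}
\item[\textbf{(F)}] With probability tending to one, $\int(1+\|\theta\|^k)f_n(X^n|\theta)^\alpha\pi(\theta)\,d\theta<\infty$.
\item[\textbf{(P$_k$)}] For every $\delta>0$ and $t\ge1$,
\[
\int_{\cC_n(t)\cap\{\|\theta-\theta^*\|>\delta\}}\|\theta-\theta^*\|^k\,\pi(\theta)\,d\theta=o\big(n^{-(p+k)/2}\big).
\]
\end{itemize}
Condition \textbf{(F)} says only that the posterior moment exists. Since the likelihood is bounded whenever the MLE exists, \textbf{(F)} holds for all $\alpha$ if the prior is proper with a finite $k$th moment.

\begin{Theorem}\label{thm:main}
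Suppose that \textbf{(A0)}--\textbf{(A2)} and \textbf{(S)} hold, and let $k\ge0$ and $\alpha>0$ be real numbers. Then
\begin{equation}\label{eq:main}
\int_{\RR^p}\|h\|^k\,\big|\pi^{LAN}_{n,\alpha}(h)-\phi_{n,\alpha}(h)\big|\,dh\to0\quad\text{in probability}
\end{equation}
if and only if \textbf{(F)} and \textbf{(P$_k$)} hold. In that case $\sup_{\alpha\le\alpha'\le\bar\alpha}Z_{n,\alpha'}(w_k)\to0$ in probability for every finite $\bar\alpha\ge\alpha$.
\end{Theorem}

\begin{Remark}
If the prior is proper with a finite $k$th moment, then \eqref{eq:main} holds either for all $\alpha>0$ or for none. The case $k=0$ characterizes the Bernstein-von Mises theorem itself. By Lemma~\ref{lem:tail}, it therefore also characterizes posterior concentration, meaning that the posterior mass of $\{\|h\|>r_n\}$ tends to zero in probability whenever $r_n\to\infty$.
\end{Remark}

The integral in \textbf{(P$_k$)} is eventually zero under the following identifiability condition.
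\begin{itemize}
\item[\textbf{(I)}] For every $\delta>0$ and $t\ge1$, $\ \sup_{\|\theta-\theta^*\|>\delta}\PP\big(S_n(\theta)>-t\big)\to0$.
\end{itemize}
Here the supremum is outside the probability, the threshold does not grow with $n$, and no rate is required.

\begin{Theorem}\label{thm:sep}
Suppose that \textbf{(A0)}--\textbf{(A2)}, \textbf{(S)} and \textbf{(I)} hold and that the prior is proper. Then $Z_{n,\alpha}(w)\to0$ in probability, uniformly for $\alpha$ in compact subsets of $(0,\infty)$, in each of these cases:
\begin{itemize}
\item[(a)] $w=w_k$ and the prior has a finite $k$th moment;
\item[(b)] $w(h)=\exp(\|h\|^\rho)$ with $0<\rho<2$, and $\Theta$ is bounded.
\end{itemize}
\end{Theorem}

\begin{Remark}\label{rem:feller}
Part (b) does not extend to $w(h)=\exp(c\|h\|^2)$ for any $c>0$. Let $Y_i$ be i.i.d., equal to $2^j$ with probability $2^{-j}/(j(j+1))$ for $j\ge1$ and to $0$ otherwise. Then $\EE Y_i=1$, but $\sum_{i\le n}(Y_i-1)\to-\infty$ in probability; this is Feller's unfavorable fair game \cite[Chapter X]{Feller68}. Let $X_i=(U_i,Y_i)$ with independent standard normal $U_i$, and put the uniform prior on $\Theta=[-1,1]\cup(2,3]$. Take the product likelihood with
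\[
f(u,y|\theta)=\phi(u|\theta,1)\,\tfrac23\big(\tfrac13\big)^y\ \text{ on }[-1,1],\qquad
f(u,y|\theta)=\phi(u|\theta-2,1)\,\tfrac13\big(\tfrac23\big)^y\ \text{ on }(2,3].
\]
Here $\theta^*=0$, and for $\theta\in(2,3]$,
\[
S_n(\theta)=(\theta-2)\sum_iU_i-\frac n2(\theta-2)^2+(\log2)\sum_i(Y_i-1).
\]
The supremum over $(2,3]$ tends to $-\infty$ in probability, so the hypotheses of Theorem~\ref{thm:sep} hold. By the law of large numbers, $S_n=o_P(n)$ uniformly on $(2,2+n^{-1/2}]$. Hence $(2,3]$ has posterior mass $e^{-o_P(n)}$, and $\int e^{ch^2}\pi^{LAN}_{n,\alpha}(h)\,dh\to\infty$ in probability for every $c>0$. The corresponding Gaussian integral is $O_P(1)$ for small $c$. This model also has no likelihood gap of order $n$, so Theorem~\ref{thm:sep} applies where the gap conditions of \cite{RAR26,CH03,Miller21} fail.
\end{Remark}

\begin{Remark}\label{rem:S}
Assumption \textbf{(S)} cannot be deleted from Theorems~\ref{thm:main} and~\ref{thm:sep}. Let $X_i$ be i.i.d.\ $N(0,I_2)$, with the uniform prior on $[-1,1]\cup[2,3]$. Model the $X_i$ as independent normal vectors with covariance $I_2$, and with mean $(\theta,0)$ for $\theta\in[-1,1]$ and $(0,\theta/\sqrt i)$ for $\theta\in[2,3]$. Uniformly on $[2,3]$, $S_n(\theta)=-\frac12\theta^2\log n+O_P(\sqrt{\log n})$. Thus \textbf{(A0)}--\textbf{(A2)} and \textbf{(I)} hold, and $[2,3]$ has posterior mass $n^{1/2-2\alpha+o_P(1)}$ when $\alpha>1/4$. Consequently \eqref{eq:main} fails for $k>4\alpha-1$.
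\end{Remark}

For i.i.d.\ data and a product likelihood, our conditions have a simpler form. Define
\[
\ell_\theta=\log\frac{f(\cdot|\theta)}{f(\cdot|\theta^*)},\qquad
\tau_\theta=\max\{-1,\min\{\ell_\theta,1\}\},\qquad
D(\theta)=\EE\,\tau_\theta(X_1)^2+\big|\EE\,\tau_\theta(X_1)\big|.
\]

\begin{Theorem}\label{thm:iid}
Suppose that the $X_i$ are i.i.d., that $f_n(X^n|\theta)=\prod_if(X_i|\theta)$, and that \textbf{(A0)}--\textbf{(A2)} hold.
\begin{itemize}
\item[(a)] Condition \textbf{(P$_k$)} holds if and only if, for every $\delta>0$,
\begin{equation}\label{eq:iid}
\int_{\{\|\theta-\theta^*\|>\delta,\ D(\theta)\le\epsilon^2\}}\|\theta-\theta^*\|^k\pi(\theta)\,d\theta=o(\epsilon^{p+k})\quad\text{as }\epsilon\downarrow0 .
\end{equation}
\item[(b)] Condition \textbf{(I)} holds if and only if every sequence $\theta_j$ for which $f(X_1|\theta_j)/f(X_1|\theta^*)\to1$ in probability converges to $\theta^*$.
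\item[(c)] If the $f(\cdot|\theta)$ are probability densities and $X_1\sim f(\cdot|\theta^*)$, then $D(\theta)$ may be replaced in \eqref{eq:iid} by the squared Hellinger distance $H^2(\theta)=\int\big(f(\cdot|\theta)^{1/2}-f(\cdot|\theta^*)^{1/2}\big)^2$.
\end{itemize}
\end{Theorem}

The condition in (b) holds, for example, if $\Theta$ is compact, $f(x|\cdot)$ is continuous, and no $\theta\ne\theta^*$ has $f(X_1|\theta)=f(X_1|\theta^*)$ almost surely. In well-specified models it is implied by the sequential identifiability that Bariletto, Flores and Walker \cite{BFW25} introduced to study posterior consistency.

The next result shows that some condition of this kind is needed, and that convergence can stop at any prescribed order. Fix a real number $a\ge2$. For $\theta=(u,v)\in\Theta=[-1,\infty)\times[-1,1]$, let
\begin{equation}\label{eq:model}
\psi(u)=e^{-u^2/(2a)},\qquad
\mu(\theta)=\big(u\psi(u),\ v\psi(u),\ u^2\psi(u)^3\big),\qquad
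\pi(\theta)\propto e^{-u^2/2}.
\end{equation}

\begin{Theorem}\label{thm:counter}
Consider the i.i.d.\ model $N(\mu(\theta),I_3)$ with the prior in \eqref{eq:model} and true parameter $\theta^*=0$. The map $\mu$ is analytic and one-to-one, the Fisher information is everywhere nonsingular, and \textbf{(A0)}--\textbf{(A2)} hold. For every $\alpha>0$:
\begin{itemize}
\item[(a)] the convergence \eqref{eq:main} holds if and only if $k\le a-2$, so in particular the posterior concentrates at rate $\sqrt n$;
\item[(b)] if $a<3$, then $\sqrt n\,\big\|\int\theta\,\pi_{n,\alpha}(\theta|X^n)\,d\theta-\theta^*\big\|\to\infty$ in probability.
\end{itemize}
\end{Theorem}

Taking $a=2$ disproves the conjecture of \cite[Section III]{RAR23} for both $k=1$ and $k=2$, with a prior that has all moments. Taking $a=k_0+2$ gives a model in which the conclusion of \cite[Theorem 1]{RAR23} holds but \textbf{(A3)} fails, since \textbf{(A3)} would imply \eqref{eq:main} for some $k>k_0$ by Lemma~\ref{lem:tail}.

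\subsection{Asymptotic normality of the Bayes estimator}
Let $\hat\theta^B_\alpha=\int\theta\,\pi_{n,\alpha}(\theta|X^n)\,d\theta$. The uniformity in Theorem~\ref{thm:main} allows the power to be chosen from the data.

\begin{Theorem}\label{thm:mean}
Suppose that \textbf{(A0)}--\textbf{(A2)} and \textbf{(S)} hold, that the prior is proper with a finite mean, and that \textbf{(P$_1$)} holds, as it does under \textbf{(I)}. For any random powers $\hat\alpha_n$ with $\log\hat\alpha_n=O_P(1)$, we have $\sqrt n(\hat\theta^B_{\hat\alpha_n}-\hat\theta^{ML})\to0$ in probability. Hence $\sqrt n(\hat\theta^B_{\hat\alpha_n}-\theta^*)$ has the same normal limit as $\Delta_n$.
\end{Theorem}

\section{Discussion}
Under \textbf{(S)}, a $\sqrt n$-consistent MLE and LAN already control the posterior tails near $\theta^*$. A moment that exists can fail to converge only because distant parameters fit almost as well as $\theta^*$, and \textbf{(P$_k$)} states exactly how much prior mass they may carry. No tests, entropy bounds, moments of the log-likelihood or mixing rates are needed beyond whatever is used to verify \textbf{(A0)} and \textbf{(A2)}. When the prior has a $k$th moment, changing a fixed power can neither cause nor repair such a failure.

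Two limitations remain. First, without \textbf{(S)} we prove only that \textbf{(F)} and \textbf{(P$_k$)} are necessary, together with the elementary tail criterion of Lemma~\ref{lem:tail}, which contains \cite[Theorem 1]{RAR23}. Remark~\ref{rem:S} shows that sufficiency needs some structure, but we do not know whether strong mixing can replace absolute regularity. Second, our powers stay away from zero and infinity, so we make no claim about the vanishing powers studied in \cite{RAR26}.

\section{Proofs of Main Results}
Let $\Lambda_n=S_n(\hat\theta^{ML})$ on the event in \textbf{(A0)}, and $\Lambda_n=\infty$ off it. Then $\Lambda_n\ge0$ and $S_n(\theta)\le\Lambda_n$ for all $\theta$. Since $S_n(\hat\theta^{ML})=\frac12\Delta_n^TV\Delta_n+R_n(\Delta_n)$ and $\Delta_n=O_P(1)$, assumption \textbf{(A2)} gives
\begin{equation}\label{eq:tight}
\Lambda_n=O_P(1).
\end{equation}
Define the unnormalized posterior, which is zero when $\theta^*+h/\sqrt n\notin\Theta$, together with its total mass and its weighted tail:
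\[
q_{n,\alpha}(h)=e^{\alpha S_n(\theta^*+h/\sqrt n)}\pi(\theta^*+h/\sqrt n),\qquad
Q_{n,\alpha}=\int q_{n,\alpha}\,dh,\qquad
T_n(R)=\int_{\|h\|>R}w\,q_{n,\alpha}\,dh .
\]
We call a family $Y_n(R)\ge0$ \emph{negligible} if $\lim_{R\to\infty}\limsup_n\PP(Y_n(R)>\epsilon)=0$ for every $\epsilon>0$. By Lemma~\ref{lem:tail}, $Z_{n,\alpha}(w)\to0$ in probability exactly when $T_n(R)$ is negligible, and the convergence is then uniform over $[\alpha,\bar\alpha]$.

\subsection{Proof of Theorem \ref{thm:main}}
Take $w=w_k$ and $s=(p+k)/2$. For $\delta>0$, define the $\sigma$-finite measure
\[
\nu_\delta(d\theta)=\one\{\|\theta-\theta^*\|>\delta\}\,\|\theta-\theta^*\|^k\pi(\theta)\,d\theta .
\]
Condition \textbf{(P$_k$)} reads $n^s\nu_\delta(\cC_n(t))\to0$, and a change of variables gives
\begin{equation}\label{eq:far}
T_n(\delta\sqrt n)=n^s\int e^{\alpha S_n(\theta)}\,\nu_\delta(d\theta).
\end{equation}

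\noindent\textbf{Necessity.}
Suppose that \eqref{eq:main} holds. When $Z_{n,\alpha}(w_k)$ is finite, the posterior is proper and has a finite $k$th moment. This gives \textbf{(F)}. Also, $T_n(R)$ is negligible and nonincreasing in $R$, so \eqref{eq:far} tends to zero in probability for each $\delta$.

If \textbf{(P$_k$)} fails, there are $\delta,t,\epsilon$ and, for infinitely many $n$, Borel sets $A_n\subseteq\cC_n(t)$ with $\epsilon n^{-s}<\nu_\delta(A_n)<\infty$. The variable
\[
U_n=\frac{\nu_\delta(\{\theta\in A_n:S_n(\theta)>-t\})}{\nu_\delta(A_n)}
\]
lies in $[0,1]$, and $\EE U_n\ge1/t$ by Fubini's theorem. Hence $U_n\ge1/(2t)$ with probability at least $1/(2t)$. On that event \eqref{eq:far} is at least $\epsilon e^{-\alpha t}/(2t)$, which is a contradiction.

\smallskip
\noindent\textbf{Sufficiency.}
Suppose that \textbf{(F)} and \textbf{(P$_k$)} hold. Fix an integer $b\ge2$, and set
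\[
K=6b,\qquad\gamma=\frac{\log b}{\log K},\qquad n_j=\lfloor n/K^j\rfloor .
\]
Fix $0<\eta\le1/(18b^2)$, and let $M,t,m_0$ and the events $E_n$ be given by Lemma~\ref{lem:amp}. For $n\ge m_0$ we have $\PP(E_n^c)\le\eta$, and $\Lambda_n\le M$ on $E_n$. Splitting according to whether $S_n(\theta)>-tb^j$, the lemma gives
\begin{equation}\label{eq:key}
\EE\big[\one_{E_n}e^{\alpha S_n(\theta)}\big]\le e^{-\alpha tb^j}+e^{\alpha M}e^{-b^j}\le Ce^{-cb^j}
\quad\text{if }n_j\ge m_0\text{ and }\theta\in\Theta\setminus\cC_{n_j}(t).
\end{equation}
Constants may depend on $b,\eta,\alpha,k$, but not on $n,j,\theta,R$. We will choose a radius $\delta$ and a Borel set $\Theta'$, neither depending on $n$, and use the bound
\begin{equation}\label{eq:split}
T_n(R)\le\int_{R<\|h\|\le\delta\sqrt n}w\,q_{n,\alpha}\,dh
+n^s\int_{\Theta'}e^{\alpha S_n}\,d\nu_\delta
+n^s\int_{\Theta\setminus\Theta'}e^{\alpha S_n}\,d\nu_\delta .
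\end{equation}
Call the three terms $T_{n,1}(R)$, $T_{n,2}$ and $T_{n,3}$.

\smallskip
\noindent\textbf{First term in \eqref{eq:split}.}
We apply \textbf{(A2)} at a smaller sample size, matched to the distance from $\theta$ to $\theta^*$. Let $\lambda>0$ be the least eigenvalue of $V$. Choose $B$ such that $\PP(\|V\Delta_m\|>B)\le1/(4t)$ for all large $m$. Choose $R_0\ge1$ such that $Br-\lambda r^2/2+1\le-t$ for all $r\ge R_0$. By \textbf{(A2)}, $\PP(\sup_{\|h\|\le KR_0}|R_m(h)|>1)\le1/(4t)$ for all large $m$. Off these two events, $S_m(\theta^*+h/\sqrt m)\le-t$ whenever $R_0\le\|h\|\le KR_0$. So there is an integer $m_1\ge m_0$ such that
\begin{equation}\label{eq:shell}
\theta\notin\cC_m(t)\quad\text{if }m\ge m_1\text{ and }R_0^2\le m\|\theta-\theta^*\|^2\le K^2R_0^2 .
\end{equation}
Set $\delta=2R_0/\sqrt{m_1}$. By increasing $m_1$, we may assume that the closed $\delta$-ball around $\theta^*$ lies in $\Theta$ and that $\pi$ is bounded on it.

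Let $2R_0\le\|h\|\le\delta\sqrt n$ and $\theta=\theta^*+h/\sqrt n$. Define $j\ge0$ by $K^j\le\|h\|^2/(4R_0^2)<K^{j+1}$. Then $K^j\le n/m_1$, so $n_j\ge m_1$ and $n/(2K^j)\le n_j\le n/K^j$. It follows that
\[
2R_0^2\le n_j\|\theta-\theta^*\|^2\le4KR_0^2\le K^2R_0^2,
\]
and \eqref{eq:shell} gives $\theta\notin\cC_{n_j}(t)$. Also $b^j=K^{j\gamma}\ge c\|h\|^{2\gamma}$. By \eqref{eq:key} and Fubini's theorem, for $R\ge2R_0$,
\begin{equation}\label{eq:T1}
\EE[\one_{E_n}T_{n,1}(R)]\le C\int_{\|h\|>R}w(h)\,e^{-c\|h\|^{2\gamma}}dh .
\end{equation}
The right side does not depend on $n$ and tends to zero as $R\to\infty$.

\smallskip
\noindent\textbf{Second term in \eqref{eq:split}.}
By \textbf{(P$_k$)}, $\epsilon_m:=m^s\nu_\delta(\cC_m(t))\to0$. Choose an integer $m_2\ge m_0$ with $\epsilon_m\le1$ for all $m\ge m_2$, and set
\[
\Theta'=\bigcup_{m_2\le m<Km_2}\cC_m(t).
\]
Then $\nu_\delta(\Theta')<\infty$. For $n\ge m_2$, let $J$ be the largest $j$ with $n_j\ge m_2$. Since $n_{J+1}=\lfloor n_J/K\rfloor<m_2$,
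\begin{equation}\label{eq:J}
m_2\le n_J<Km_2,\qquad b^J=K^{J\gamma}\ge\big(n/(Km_2)\big)^\gamma .
\end{equation}
Classify each $\theta\in\Theta'$ by the least $j\in\{0,\dots,J\}$ for which $\theta\in\cC_{n_j}(t)$. If $j=0$, we use $S_n\le M$ on $E_n$. If $j\ge1$, we use \eqref{eq:key} at level $j-1$. If there is no such $j$, we use \eqref{eq:key} at level $J$. Because $n\le2K^jn_j$ for $j\le J$, we obtain
\begin{align*}
\EE[\one_{E_n}T_{n,2}]
&\le Cn^s\sum_{j=0}^J\nu_\delta(\cC_{n_j}(t))\,e^{-cb^{j-1}}+Cn^s\nu_\delta(\Theta')\,e^{-cb^J}\\
&\le C\sum_{j=0}^J\epsilon_{n_j}K^{js}e^{-cb^{j-1}}+Cn^se^{-cn^\gamma}.
\end{align*}
Here $\epsilon_{n_j}\le1$ for $j\le J$, and $\epsilon_{n_j}\to0$ for each fixed $j$. The series $\sum_jK^{js}e^{-cb^{j-1}}$ converges. Dominated convergence gives $\EE[\one_{E_n}T_{n,2}]\to0$.

\smallskip
\noindent\textbf{Third term in \eqref{eq:split}.}
By \eqref{eq:J}, a parameter outside $\Theta'$ is outside $\cC_{n_J}(t)$. Hence \eqref{eq:key} gives
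\begin{equation}\label{eq:outside}
\sup_{\theta\in\Theta\setminus\Theta'}\EE\big[\one_{E_n}e^{\alpha S_n(\theta)}\big]\le Ce^{-cn^\gamma}\qquad\text{for all }n\ge m_2 .
\end{equation}
The measure $\nu_\delta$ may be infinite, so we first update it with a fixed number of observations. By \textbf{(F)}, there are $m_3$ and $B'$ such that $W=\int e^{\alpha S_{m_3}}d\nu_\delta$ satisfies $\PP(W>B')\le\eta$. For large $n$, let
\[
l=\lfloor n/2\rfloor,\qquad I'=\{m_3+1,\dots,n-l\},\qquad I=\{n-l+1,\dots,n\}.
\]
Let $G$ be the event of Lemma~\ref{lem:dec} for the two intervals $\{1,\dots,m_3\}$ and $I$. Their distance tends to infinity, so $\PP(G^c)\to0$. By stationarity, the event $F_n=G\cap E_{I'}\cap E_I\cap\{W\le B'\}$ has $\PP(F_n^c)\le3\eta+o(1)$. On $F_n$, inequality \eqref{eq:sub} gives $S_n\le S_{m_3}+S_I+M+2\kappa$. Lemma~\ref{lem:dec}, followed by \eqref{eq:outside} at sample size $l$, yields
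\begin{align*}
\EE[\one_{F_n}T_{n,3}]
&\le2n^se^{\alpha(M+2\kappa)}\int_{\Theta\setminus\Theta'}
\EE\big[\one\{W\le B'\}e^{\alpha S_{m_3}(\theta)}\big]\,
\EE\big[\one_{E_l}e^{\alpha S_l(\theta)}\big]\,\nu_\delta(d\theta)\\
&\le CB'n^se^{-cl^\gamma}\to0 .
\end{align*}

\noindent\textbf{Final bound.}
Apply Markov's inequality to \eqref{eq:split} on $E_n\cap F_n$. For every $\epsilon>0$,
\[
\lim_{R\to\infty}\limsup_n\PP(T_n(R)>\epsilon)\le4\eta .
\]
The left side does not depend on $\eta$, so it is zero. Lemma~\ref{lem:tail} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:sep}}
Under \textbf{(I)}, for each $\delta$ and $t$, the set $\cC_n(t)$ lies in the closed $\delta$-ball around $\theta^*$ for all large $n$. Thus \textbf{(P$_k$)} holds for every $k$, and (a) follows from Theorem~\ref{thm:main}.

For (b), repeat the sufficiency argument with $k=0$ in the definition of $\nu_\delta$, and with $b$ so large that $2\gamma=2\log b/\log(6b)>\rho$. The bound \eqref{eq:T1} holds for any weight. For $w(h)=\exp(\|h\|^\rho)$ its right side still tends to zero as $R\to\infty$. By \textbf{(I)}, we may choose $m_2$ so that $\nu_\delta(\Theta')=0$. Since $\Theta$ is bounded and the prior is proper, \eqref{eq:outside} gives
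\[
\EE\Big[\one_{E_n}\int_{\|h\|>\delta\sqrt n}w\,q_{n,\alpha}\,dh\Big]\le Cn^{p/2}\exp\big(Cn^{\rho/2}-cn^\gamma\big)\to0 .
\]
As $\eta$ is arbitrarily small, $T_n(R)$ is negligible for every $\alpha>0$, and Lemma~\ref{lem:tail} applies. \qed

\subsection{Proof of Theorem \ref{thm:iid}}
We show that for each $t\ge1$ there is $A_t<\infty$ such that, for all large $n$,
\begin{equation}\label{eq:sandwich}
\{\theta:nD(\theta)\le1/4\}\subseteq\cC_n(2),\qquad
\cC_n(t)\subseteq\{\theta:nD(\theta)\le A_t\}.
\end{equation}
Part (a) follows, because the integral in \eqref{eq:iid} is monotone in $\epsilon$. Condition \textbf{(I)} says exactly that, for each $\delta$ and $t$, the set $\cC_n(t)$ eventually lies in the closed $\delta$-ball around $\theta^*$. By \eqref{eq:sandwich}, this is equivalent to $\inf_{\|\theta-\theta^*\|>\delta}D(\theta)>0$ for every $\delta$. Since $|\tau_\theta|\le1$, we have $D(\theta_j)\to0$ if and only if $\ell_{\theta_j}(X_1)\to0$ in probability. This gives (b).

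Below, write $y_i=\ell_\theta(X_i)$, $y=(y_1,\dots,y_n)$, $\tau_i=\tau_\theta(X_i)$ and $D=D(\theta)$. Both $\sum_i\tau_i$ and $\sum_i\tau_i^2$ have variance at most $nD$.

\smallskip
\noindent\textbf{First inclusion in \eqref{eq:sandwich}.}
Let $nD\le1/4$. Then $\PP(\max_i|y_i|>1)\le n\EE\tau_1^2\le1/4$. By Chebyshev's inequality, $\PP(\sum_i\tau_i\le n\EE\tau_1-1)\le1/4$. Off these two events, $S_n(\theta)=\sum_i\tau_i>-5/4$. Hence $\theta\in\cC_n(2)$.

\smallskip
\noindent\textbf{Second inclusion in \eqref{eq:sandwich}.}
Let $\sigma_i$ be independent uniform signs, independent of the data, and let $S^+=\sum_{i:\sigma_i=1}y_i$. Given the signs, $S^+$ has the law of $S_N(\theta)$, where $N$ is the number of positive signs. Since $N\to\infty$ in probability, \eqref{eq:tight} provides $M\ge t$ such that, for all large $n$ and all $\theta$,
\[
\PP(S_n(\theta)>M)\le\frac1{4t},\qquad\PP(S^+>M)\le\frac3{128t}.
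\]
For fixed $y\in\RR^n$, the sum $\sum_i\sigma_iy_i$ is symmetric, with second moment $\|y\|^2$ and fourth moment at most $3\|y\|^4$. By the Paley--Zygmund inequality, it is at least $\|y\|/2$ with probability at least $3/32$. On the event $\{S_n(\theta)>-t,\ \|y\|>6M\}$, all $y_i$ are finite and $S^+=\frac12(S_n(\theta)+\sum_i\sigma_iy_i)$. There $S^+>M$ with conditional probability at least $3/32$ given the data. So this event has probability at most $1/(4t)$.

Now let $\theta\in\cC_n(t)$. With probability at least $1/(2t)$, both $|S_n(\theta)|\le M$ and $\|y\|\le6M$. Since $\tau_i^2\le y_i^2$ and $|y_i-\tau_i|\le y_i^2$, on that event
\[
\sum_i\tau_i^2+\Big|\sum_i\tau_i\Big|\le M+72M^2\le73M^2 .
\]
By Chebyshev's inequality, both sums are within $nD/4$ of their means with probability at least $1-32/(nD)$, and then the left side is at least $nD/2$. If $nD>64t$, the two events intersect, so $nD\le146M^2$. As $64t\le146M^2$, we may take $A_t=146M^2$.

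\smallskip
\noindent\textbf{The well-specified case.}
Let $r=e^{y_1/2}-1\in[-1,\infty)$. Then $H^2(\theta)=-2\EE r$ and $\EE r^2\le H^2(\theta)$. There is an absolute constant $C$ with $\tau_1^2\le Cr^2$ and $|\tau_1-2r|\le Cr^2$. This follows from Taylor's formula near $r=0$ and from $|\tau_1|\le1$ elsewhere. Hence $D\le CH^2(\theta)$.

Conversely, $-2r\le-y_1\le-\tau_1$ if $y_1\ge-1$, and $-2r\le2=\tau_1^2-\tau_1$ if $y_1<-1$. Hence $H^2(\theta)\le\EE(\tau_1^2-\tau_1)\le D$. This proves (c). \qed

\subsection{Proof of Theorem \ref{thm:counter}}
\noindent\textbf{Regularity of the model.}
We have $\mu_1=0$ only when $u=0$. Otherwise $\mu_3/\mu_1^2=\psi(u)$ and the sign of $\mu_1$ determine $u$. In both cases $v=\mu_2/\psi(u)$, so $\mu$ is one-to-one. Next, $\partial_v\mu=(0,\psi,0)$, while $\partial_u\mu_1=(1-u^2/a)\psi$ and $\partial_u\mu_3=u(2-3u^2/a)\psi^3$ have no common zero. So the Jacobian has rank two and the Fisher information is nonsingular. Assumption \textbf{(A1)} is immediate.

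The set $\mu(\Theta)$ is compact, because $\mu(\theta)\to0=\mu(0)$ as $u\to\infty$. The MLE corresponds to the point of this set nearest to the sample mean $\bar X_n$. The squared distance to a compact set is locally Lipschitz, hence differentiable almost everywhere, and its gradient determines the nearest point. Thus the MLE exists and is almost surely unique.

Let $\xi_n=\sqrt n\bar X_n\sim N(0,I_3)$, so that
\begin{equation}\label{eq:Sn}
S_n(\theta)=\sqrt n\,\xi_n^T\mu(\theta)-\tfrac n2\|\mu(\theta)\|^2 .
\end{equation}
Fix $z\in\RR^3$ with $z_2\ne0$. Let $(u_n,v_n)$ maximize \eqref{eq:Sn} when $\xi_n=z$, and put $x_n=\sqrt n\mu(u_n,v_n)$. The maximum is nonnegative, so $\|x_n\|\le2\|z\|$. Since $0\le\mu_3\le\mu_1^2$, we get $x_{n,3}\to0$. Comparison with $\theta=(z_1,z_2)/\sqrt n$ gives $\limsup_n\|z-x_n\|^2\le z_3^2$. Therefore $(x_{n,1},x_{n,2})\to(z_1,z_2)$.

For large $n$, $|u_n|\le|u_n/v_n|=|x_{n,1}/x_{n,2}|$ is bounded, so $\psi(u_n)$ is bounded away from zero. The identity $\sqrt n(u_n,v_n)=(x_{n,1},x_{n,2})/\psi(u_n)$ now gives first $u_n\to0$ and then $\sqrt n(u_n,v_n)\to(z_1,z_2)$. The law of $\xi_n$ does not depend on $n$, so $\Delta_n=(\xi_{n,1},\xi_{n,2})+o_P(1)$. This proves \textbf{(A0)}. Since $\sqrt n\mu(h/\sqrt n)\to(h_1,h_2,0)$ uniformly on compact sets, \textbf{(A2)} holds with $V=I_2$.

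\smallskip
\noindent\textbf{Part (a).}
Write $\asymp$ for equality up to bounded positive factors. As $\mu$ is bounded, $H^2(\theta)=2(1-e^{-\|\mu(\theta)\|^2/8})\asymp\|\mu(\theta)\|^2$. For $u\le\sqrt a$ we have $\|\mu(\theta)\|\ge e^{-1/2}\|\theta\|$. For $u\ge\sqrt a$ we have $u\psi(u)\le\|\mu(\theta)\|\le Cu\psi(u)$, and $u\psi(u)$ decreases to zero. For small $\epsilon$, let $u_\epsilon>\sqrt a$ solve $u\psi(u)=\epsilon$, so that $u_\epsilon^2\sim2a\log(1/\epsilon)$.

For fixed $\delta$ and small $\epsilon$, the set $\{\|\theta\|>\delta,\ \|\mu(\theta)\|\le\epsilon\}$ contains $\{u\ge u_{\epsilon/C}\}$ and is contained in $\{u\ge u_\epsilon\}$. Also,
\[
\int_{u_\epsilon}^\infty u^ke^{-u^2/2}\,du\sim u_\epsilon^{k-1}\psi(u_\epsilon)^a=\epsilon^au_\epsilon^{k-1-a}.
\]
It follows that
\begin{equation}\label{eq:mass}
\int_{\{\|\theta\|>\delta,\ \|\mu(\theta)\|\le\epsilon\}}\|\theta\|^k\pi(\theta)\,d\theta\asymp\epsilon^a\big(\log(1/\epsilon)\big)^{(k-1-a)/2}.
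\end{equation}
This is $o(\epsilon^{2+k})$ exactly when $k\le a-2$; at $k=a-2$ the logarithm has exponent $-3/2$. The prior has all moments, so Theorems~\ref{thm:main} and~\ref{thm:iid} give (a).

\smallskip
\noindent\textbf{Part (b).}
The first coordinate of $\sqrt n\,\hat\theta^B_\alpha$ is $Q_{n,\alpha}^{-1}\int h_1q_{n,\alpha}(h)\,dh$. By (a) with $k=0$ and Lemma~\ref{lem:tail}, $Q_{n,\alpha}=O_P(1)$. Where $h_1<0$, \eqref{eq:Sn} gives
\[
S_n\le\|\xi_n\|^2-n\|\mu\|^2/4\le\|\xi_n\|^2-\|h\|^2/(4e),
\]
so this region contributes $O_P(1)$ to the integral. Elsewhere the integrand is nonnegative. On $\{\|\theta\|>1,\ \|\mu(\theta)\|\le n^{-1/2}\}$ we have $S_n\ge-\|\xi_n\|-1/2$ and, for large $n$, $u\ge\|\theta\|/2$. By \eqref{eq:mass} with $k=1$, this set contributes at least
\[
c\,e^{-\alpha\|\xi_n\|}\,n^{(3-a)/2}(\log n)^{-a/2},
\]
which tends to infinity in probability when $a<3$. \qed

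\subsection{Proof of Theorem \ref{thm:mean}}
The densities $\pi^{LAN}_{n,\alpha}$ and $\phi_{n,\alpha}$ have means $\sqrt n(\hat\theta^B_\alpha-\theta^*)$ and $\Delta_n$. Hence $\sqrt n\|\hat\theta^B_\alpha-\hat\theta^{ML}\|\le Z_{n,\alpha}(w_1)$. Given $\eta>0$, some compact interval in $(0,\infty)$ contains $\hat\alpha_n$ with probability at least $1-\eta$ for all large $n$. By Theorem~\ref{thm:main}, the supremum of $Z_{n,\alpha}(w_1)$ over this interval tends to zero in probability. Letting $\eta\to0$ proves the first claim, and Slutsky's lemma gives the second. \qed

\section{Technical Lemmas}
The first lemma is a form of the usual uniform integrability argument. It places no restriction on the dependence in the data. By Markov's inequality, \textbf{(A3)} implies its condition (b) for $w=w_k$ and every $k<k_0(1+\zeta)$.

\begin{Lemma}\label{lem:tail}
Suppose that \textbf{(A0)}--\textbf{(A2)} hold. Let $\alpha>0$, and let $w=w_k$ with $k\ge0$, or $w(h)=\exp(\|h\|^\rho)$ with $0<\rho<2$. The following are equivalent:
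\begin{itemize}
\item[(a)] $Z_{n,\alpha}(w)\to0$ in probability;
\item[(b)] $\int_{\|h\|>R}w\,\pi^{LAN}_{n,\alpha}\,dh$ is negligible;
\item[(c)] $T_n(R)=\int_{\|h\|>R}w\,q_{n,\alpha}\,dh$ is negligible.
\end{itemize}
They imply that $Q_{n,\alpha}=O_P(1)$ and that $\sup_{\alpha\le\alpha'\le\bar\alpha}Z_{n,\alpha'}(w)\to0$ in probability for every finite $\bar\alpha\ge\alpha$.
\end{Lemma}
\begin{proof}
Since $\Delta_n=O_P(1)$, the Gaussian tail $\int_{\|h\|>R}w\,\phi_{n,\alpha}\,dh$ is negligible. So (a) implies (b) by the triangle inequality.

Assume (b) and let $\eta>0$. Since $w(h)\ge1$ for $\|h\|\ge1$, there is $R\ge1$ such that, for large $n$, with probability at least $1-\eta$, the posterior is proper and gives mass at least $1/2$ to $\{\|h\|\le R\}$. On that event, \textbf{(A1)} gives $Q_{n,\alpha}\le2\int_{\|h\|\le R}q_{n,\alpha}\,dh\le CR^pe^{\alpha\Lambda_n}$. By \eqref{eq:tight}, $Q_{n,\alpha}=O_P(1)$. Since $q_{n,\alpha}=Q_{n,\alpha}\pi^{LAN}_{n,\alpha}$, (c) follows.

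Assume (c). All statements below are uniform in $\alpha'\in[\alpha,\bar\alpha]$. Write $q=q_{n,\alpha'}$ and $Q=Q_{n,\alpha'}$, and define $g$ and its integral $\Gamma$ by
\[
g(h)=\pi(\theta^*)\exp\big(\alpha'h^TV\Delta_n-\tfrac{\alpha'}2h^TVh\big)=\Gamma\,\phi_{n,\alpha'}(h).
\]
Because $\Delta_n=O_P(1)$, the quantities $\Gamma$, $1/\Gamma$ and $\int wg$ are $O_P(1)$, and $\int_{\|h\|>R}(1+w)g$ is negligible. By \textbf{(A1)} and \textbf{(A2)},
\[
\frac{q(h)}{g(h)}=e^{\alpha'R_n(h)}\frac{\pi(\theta^*+h/\sqrt n)}{\pi(\theta^*)}\to1
\]
in probability, uniformly on compact sets. Moreover $q\le e^{\bar\alpha\Lambda_n}q_{n,\alpha}$ whenever $\Lambda_n$ is finite, so $\int_{\|h\|>R}(1+w)q$ is negligible by (c) and \eqref{eq:tight}. These facts give $\int(1+w)|q-g|\to0$ in probability. In particular $Q=\Gamma+o_P(1)$, and
\[
Z_{n,\alpha'}(w)\le\frac1Q\int w|q-g|+\Big|\frac1Q-\frac1\Gamma\Big|\int wg\to0
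\]
in probability. This proves the uniform statement, and with it (a).
\end{proof}

The next lemma replaces the usual additive mixing error by a factor of two on a likely event. This is the reason no mixing rate is needed.

\begin{Lemma}\label{lem:dec}
Let $I_1,\dots,I_r$ be finite intervals with $\min I_{i+1}-\max I_i\ge l\ge1$. Let $X'_{I_1},\dots,X'_{I_r}$ be independent, with $X'_{I_i}$ distributed as $X_{I_i}$. There is an event $G\in\sigma(X_{I_1},\dots,X_{I_r})$ with $\PP(G^c)\le2r\beta(l)$ such that, for every measurable $g\ge0$,
\[
\EE\big[\one_G\,g(X_{I_1},\dots,X_{I_r})\big]\le2\,\EE\,g(X'_{I_1},\dots,X'_{I_r}).
\]
\end{Lemma}
\begin{proof}
Let $P_1$ be the joint law of the blocks and $P_2$ the product of their laws. Detaching one block at a time gives $\sup_A|P_1(A)-P_2(A)|\le(r-1)\beta(l)$. The Hahn decomposition of $P_1-2P_2$ provides a set $A$ such that $P_1\le2P_2$ on subsets of $A$ and $P_1(A^c)\ge2P_2(A^c)$. The second property gives $P_1(A^c)\le2\{P_1(A^c)-P_2(A^c)\}\le2r\beta(l)$. Take $G=\{(X_{I_1},\dots,X_{I_r})\in A\}$.
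\end{proof}

\begin{Lemma}\label{lem:amp}
Suppose that \textbf{(S)} and \eqref{eq:tight} hold. Let $b\ge2$ be an integer, $K=6b$, $n_j=\lfloor n/K^j\rfloor$ and $0<\eta\le1/(18b^2)$. There are constants $M,t\ge1$, an integer $m_0\ge1$, and events $E_n\in\sigma(X^n)$ for $n\ge m_0$, such that:
\begin{itemize}
\item[(a)] $\PP(E_n^c)\le\eta$, and $\Lambda_n\le M$ on $E_n$;
\item[(b)] for every $j\ge0$ with $n_j\ge m_0$ and every $\theta\in\Theta\setminus\cC_{n_j}(t)$,
\[
\PP\big(E_n\cap\{S_n(\theta)>-tb^j\}\big)\le e^{-b^j}.
\]
\end{itemize}
\end{Lemma}
\begin{proof}
Choose $M\ge1$ and $m_0$ such that, for all $m\ge m_0$,
\[
\PP(\Lambda_m>M)\le\frac{\eta}{4(K+1)},\qquad K\beta(m)\le\frac\eta4 .
\]
Set $t=\max\{200,\ K(M+\kappa)\}$.

We define $E_n$ by induction on $n$. For $m_0\le n<Km_0$, let $E_n=\{\Lambda_n\le M\}$, which satisfies (a). For $n\ge Km_0$, let $n'=\lfloor n/K\rfloor\ge m_0$. Split $\{1,\dots,n\}$ into consecutive intervals $I_1,\dots,I_K$, of which the first $K-1$ have length $n'$. The last has length at least $n'$. The $3b$ \emph{odd blocks} $I_1,I_3,\dots,I_{K-1}$ have length $n'$ and are separated by gaps of length $n'$. Let $G$ be the event of Lemma~\ref{lem:dec} for the odd blocks, so that $\PP(G^c)\le K\beta(n')\le\eta/4$. Let $E_n$ be the event that all of the following hold:
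\begin{itemize}
\item[(i)] $\Lambda_n\le M$, and $\Lambda_{I_i}\le M$ for $i=1,\dots,K$;
\item[(ii)] $G$ occurs;
\item[(iii)] the event $E_{I_i}$, which is $E_{n'}$ computed from $X_{I_i}$, fails for at most one odd $i$.
\end{itemize}
This definition does not involve $\theta$. By stationarity, (i) fails with probability at most $\eta/4$. By Lemma~\ref{lem:dec} and the induction hypothesis, the probability that (ii) holds and (iii) fails is at most $2\binom{3b}2\eta^2\le9b^2\eta^2\le\eta/2$. Thus $\PP(E_n^c)\le\eta$, which proves (a).

Now fix $\theta$ and write $p_n(x)=\PP(E_n\cap\{S_n(\theta)>-x\})$. Let $n\ge Km_0$ and $x\ge t$. Suppose that $E_n$ occurs and that at least $2b$ odd blocks have $S_{I_i}(\theta)\le-x$. By \eqref{eq:sub} and (i), almost surely on this event,
\[
S_n(\theta)\le\sum_{i=1}^KS_{I_i}(\theta)+K\kappa\le-2bx+K(M+\kappa)\le-bx .
\]
So on $E_n\cap\{S_n(\theta)>-bx\}$, at least $b+1$ odd blocks have $S_{I_i}(\theta)>-x$. By (iii), $E_{I_i}$ occurs for at least $b$ of them. A union bound over sets of $b$ odd blocks, together with (ii), Lemma~\ref{lem:dec} and stationarity, gives
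\[
p_n(bx)\le2\binom{3b}b\,p_{n'}(x)^b\le8^b\,p_{n'}(x)^b .
\]
Since $64\le8^b$, this implies
\begin{equation}\label{eq:rec}
64\,p_n(bx)\le\big(64\,p_{n'}(x)\big)^b .
\end{equation}
We have $n_{i+1}=\lfloor n_i/K\rfloor$, and $n_j\ge m_0$ implies $n_i\ge Km_0$ for all $i<j$. Applying \eqref{eq:rec} $j$ times gives
\[
64\,p_n(tb^j)\le\big(64\,p_{n_j}(t)\big)^{b^j}.
\]
If $\theta\notin\cC_{n_j}(t)$, then $64\,p_{n_j}(t)<64/t<e^{-1}$. This proves (b).
\end{proof}

\end{document}
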